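# Single-Timescale Distributionally Robust Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (2024) proved that the optimal $Q$-function of a robust MDP with Cressie–Read ambiguity can be learned from one trajectory, using four tables on three separated timescales. We show that no separation is needed. Our algorithm keeps two tables and updates both from each transition, with step sizes in a fixed ratio. It converges almost surely under the hypotheses of classical $Q$-learning: any adaptive behavior policy and any Robbins–Monro step sizes. The result holds for every finite MDP and every Cressie–Read order $k>0$, which includes the Hellinger, Kullback–Leibler (KL) and $\chi^2$ divergences. When all pairs are visited regularly, the error is almost surely $O(n^{-1/2}\log^{5/2}n)$ for all but finitely many radii. We also prove that no continuous update rule storing only $Q$ has the same convergence guarantee.

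## 1 Introduction

$Q$-learning asks very little of its data. It converges whenever the step sizes spent on each state-action pair have infinite sum and finite sum of squares, however the actions are chosen (Watkins & Dayan, 1992; Tsitsiklis, 1994).

Distributionally robust reinforcement learning (DRRL) replaces the expectation in the Bellman equation by its worst case over a ball of transition laws. This worst case is nonlinear in the nominal law, so one transition does not estimate it without bias. The DRQ algorithm of Liang et al. (2024) handles this by tracking two moments on a fast timescale, a dual variable on a slower one, and $Q$ on the slowest. Their Theorem 3.3 states that DRQ converges almost surely.

Separation lets each layer treat the slower ones as frozen. Under arbitrary behavior, however, the successors of a pair may be updated far more often than the pair itself. Its target can then keep moving, however its own step sizes are separated. This leads us to ask:

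*Can exact robust $Q$-values be learned on a single timescale, under the same hypotheses as ordinary $Q$-learning?*

### 1.1 Our Contributions

1. We give a two-table algorithm that converges under exactly those hypotheses (Theorem 3.3). The ratio of its two step sizes is a constant determined by the divergence, the radius and the discount factor.
2. We prove almost sure convergence rates, including under the $\epsilon$-greedy exploration that DRQ uses (Theorem 3.6).
3. We show that the $Q$ table alone is not enough (Theorem 3.7).

| | Liang et al. (2024) | This paper |
|---|---|---|
| Tables | 4 | 2 |
| Timescales | 3 | 1 |
| Updates covered by the written proof | synchronous | arbitrary and adaptive |
| Orders covered by the dual formula | $k>1$ | $k>0$ |
| Rate | none | $\tilde O(n^{-1/2})$ at non-critical radii |

### 1.2 Related Work

**Robust MDPs with a simulator:** Robust dynamic programming was developed by Iyengar (2005) and Nilim & El Ghaoui (2005). With a generative model, guarantees are known for model-based methods (Shi et al., 2023) and for model-free methods that draw a batch for each update (Liu et al., 2022; Wang et al., 2023).

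**One-sample DRRL:** Yang et al. (2023) obtain the rate $n^{-1/3}$ for a penalized problem with two timescales. Wang & Zhang (2026) prove a central limit theorem for a synchronous two-timescale method that solves an approximation of the KL problem. Mandal et al. (2025) treat $\chi^2$ balls with linear features, and Jiao & Li (2026) obtain $\tilde O(n^{-1/2})$ for total variation balls. These last two works hold the target fixed during stages. Their bounds are non-asymptotic, whereas our rates are asymptotic. We know of no earlier single-timescale convergence theorem for a Cressie–Read ball.

**Risk-sensitive RL:** Passing the temporal difference through a fixed utility is an idea of Mihatsch & Neuneier (2002) and Shen et al. (2014). Our update has this form, with a scale that is learned. Luo & Delage (2026) use one timescale for expectiles and two for CVaR. Our impossibility result adapts the level-set argument from elicitation theory (Osband, 1985; Gneiting, 2011).

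## 2 Preliminary

### 2.1 Discounted MDPs

The MDP has $S$ states, $A$ actions, rewards $r(s,a)\in[0,1]$, nominal transition laws $P_{s,a}$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$, and let $p_{\min}$ be the smallest positive transition probability. Norms are sup norms, and $x_\pm=\max\{\pm x,0\}$.

### 2.2 Q-learning

At time $n$, a pair $(s_n,a_n)$ and a step size $\alpha_n\in(0,1]$ are measurable with respect to the history $\mathcal F_n$. Given $\mathcal F_n$, the next state $s_n'$ has law $P_{s_n,a_n}$. A single trajectory is the case $s_{n+1}=s_n'$. Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$ and $\alpha_n(s,a)=\alpha_n\mathbf 1\{(s_n,a_n)=(s,a)\}$. The classical hypotheses are

$$\sum_n\alpha_n(s,a)=\infty\quad\text{for all }(s,a),\qquad \sum_n\alpha_n^2<\infty. \tag{1}$$

### 2.3 Distributionally Robust MDPs

Fix $k>0$ and $\rho>0$. Let $f(t)=\frac{t^k-kt+k-1}{k(k-1)}$, with $f(t)=t\log t-t+1$ when $k=1$. We assume $\beta:=1+k(k-1)\rho>0$. This fails only when $k<1$ and the radius is so large that the divergence constraint is vacuous.

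For a given pair, $\mathbb E$ denotes expectation under $P_{s,a}$, and functions of the next state are restricted to its support. Set

$$R(Y)=\min\{\mathbb E[WY]:\ W\ge0,\ \mathbb EW=1,\ \mathbb Ef(W)\le\rho\}.$$

The functional $R$ is monotone, commutes with adding constants, and satisfies $\min Y\le R(Y)\le\mathbb EY$. The optimal robust $Q$-function is the unique solution of

$$Q^\star(s,a)=r(s,a)+\gamma R(V^\star),\qquad V^\star=\max_{a'}Q^\star(\cdot,a'),$$

and it takes values in $[0,H]$ (Iyengar, 2005). Equivalently, at every pair,

$$R(Y^\star)=0,\qquad Y^\star:=r(s,a)+\gamma V^\star-Q^\star(s,a). \tag{2}$$

## 3 Distributionally Robust Q-learning with a Single Timescale

### 3.1 Divergence Families

Define

$$\psi(w)=f(w)-\rho-k\rho(w-1),\qquad \ell(z)=\inf_{w\ge0}\{wz+\psi(w)\}.$$

Let $\underline z=-\infty$ if $k\ge1$, and $\underline z=-\beta/(1-k)$ if $k<1$. For $z>\underline z$ the minimizer is

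$$w(z)=(\beta-(k-1)z)_+^{1/(k-1)},$$

with $w(z)=e^{\rho-z}$ when $k=1$. Direct calculation gives

$$\ell(z)=\frac{\beta-w(z)^k}{k},\qquad \ell'(z)=w(z),\qquad j(z):=\psi(w(z))=\ell(z)-zw(z).$$

For $z\le\underline z$ we have $\ell=-\infty$, and we set $j=+\infty$. Put $B=w(0)>1$.

The function $\ell$ is concave and nondecreasing, with $\ell(0)=\beta(1-B)/k<0$ and $\ell(\infty)=\beta/k$. Since $\psi$ is strictly convex with minimizer $B$, the function $j$ decreases strictly on $(\underline z,0]$. On $[0,\infty)$ it is nondecreasing and at most $\beta/k$.

As $z\downarrow\underline z$ we have $w\to\infty$, and $j$ grows like $w^k$, $w\log w$ or $w$ according as $k>1$, $k=1$ or $k<1$. Also, $j$ is smooth near its minimum at $0$. Hence there is $C_0=C_0(k,\rho)\ge1$ such that

$$\begin{gathered}\ell\le C_0,\qquad j\ge-C_0,\qquad |\ell|\le C_0(1+j_+),\qquad \psi>0\text{ on }[0,1/C_0],\\ j(z)<0\ \text{ and }\ j(z)\le j(0)+C_0z^2\quad\text{for }|z|\le1/C_0.\end{gathered}\tag{3}$$

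### 3.2 Avoiding the Plug-in Bias

To solve (2), it is enough to know the sign of $R$. For a scale $\lambda>0$, let

$$F_Y(\lambda)=\lambda\,\mathbb E\,\ell(Y/\lambda),\qquad m_Y(\lambda)=\mathbb E\,j(Y/\lambda).$$

The function $F_Y$ is concave, with derivative $m_Y$ wherever it is finite. Both are plain expectations, so one transition estimates them without bias.

**Lemma 3.1.**

(a) $F_Y(\lambda)\le R(Y)$ for all $\lambda>0$.

(b) If $m_Y(\lambda)\le0$, then $F_Y(\lambda)-\lambda m_Y(\lambda)\ge \bar w\,R(Y)$ for some $\bar w\ge1/C_0$.

(c) If $R(Y)>0$, then $F_Y$ attains a maximum, which is at least $R(Y)/C_0$.

This is a form of standard $f$-divergence duality (see Duchi & Namkoong, 2021). Related scale variables appear in the monotone Sharpe ratio (Zhitlukhin, 2019) and in the reformulations of Jia et al. (2024) and Mandal et al. (2025).

### 3.3 Single-timescale Framework

Lemma 3.1 suggests moving $Q$ along $F_Y(\lambda)$ and $\log\lambda$ along $m_Y(\lambda)$, where $Y$ is the temporal difference. The difficulty is that the best scale may be zero, may not be unique, and may jump when $Y$ changes slightly. We therefore do not try to track it. We use instead the following comparison, whose constant does not depend on the transition law.

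**Lemma 3.2.** If $\|Y-Y'\|\le D$ and $\lambda'-\lambda\ge C_0D>0$, then

$$m_{Y'}(\lambda')\le m_Y(\lambda)+\frac{C_0D^2}{(\lambda'-\lambda)^2}.$$

The error term is integrable in $\lambda'$. As a result, while $\|Q-Q^\star\|\le d$, the scale is drawn to within $O(d)$ of a nearly optimal one, however fast the target moves. Closing the remaining gap costs $Q$ only $O(d/b)$, where $b$ is the ratio of the step sizes. A constant $b$ makes this smaller than the contraction margin $(1-\gamma)d$.

### 3.4 Algorithmic Design

For $\alpha\in(0,1]$, let $\tau(\alpha)$ be the negative solution of $j(\tau)=\alpha^{-1/2}$. Note that $\tau(\alpha)\downarrow\underline z$ as $\alpha\downarrow0$.

> **Algorithm 1: Single-timescale robust $Q$-learning**
>
> **Input:** a gain $b$, and initial tables $Q\in[0,H]^{S\times A}$ and $\lambda\in(0,\infty)^{S\times A}$.
>
> For $n=1,2,\dots$, observe $(s,a,s')=(s_n,a_n,s_n')$ and perform:
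>
> 1. $\delta\leftarrow r(s,a)+\gamma\max_{a'}Q(s',a')-Q(s,a)$.
> 2. $z\leftarrow\max\{\delta/\lambda(s,a),\ \tau(\alpha_n)\}$.
> 3. $Q(s,a)\leftarrow\Pi_{[0,H]}\big[Q(s,a)+\alpha_n\lambda(s,a)\ell(z)\big]$.
> 4. $\lambda(s,a)\leftarrow\max\{\lambda(s,a)(1+b\alpha_nj(z)),\ \alpha_n\}$.

Here $\Pi$ denotes projection. For the $\chi^2$ ball, for example, $w=(\beta-z)_+$, $\ell=(\beta-w^2)/2$ and $j=\ell-zw$. Write $Q_n,\lambda_n$ for the tables before step $n$, and set

$$\kappa=\frac{1-\gamma}4,\quad \sigma=\frac{\kappa}{3C_0},\quad M=\frac{4C_0}\sigma,\quad K=C_0+\frac{12C_0^2M}{\sigma},\quad b_0=\frac{4M\log(K+1)}\kappa .$$

Thus $b_0=O_{k,\rho}(H^2\log 2H)$.

**Theorem 3.3.** Let $b\ge b_0$. For every finite MDP, every initialization and every adaptive choice of pairs and step sizes, $Q_n\to Q^\star$ almost surely on the event (1).

For rates we use two further conditions.

**Condition 3.4 (regular visits).** Almost surely, for each $t\in(0,1)$ there is $\mu>0$ such that, for all large $n$, every pair is visited at least $\mu n$ times during $[tn,n)$.

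This holds for $\epsilon$-greedy exploration in any communicating MDP. Each block of $S$ steps visits a given pair with conditional probability at least $(\epsilon p_{\min}/A)^S$, and the martingale strong law applies.

**Condition 3.5 (non-critical radius).** At no pair does $P_{s,a}$ give probability exactly $1/B$ to the set of minimizers of $V^\star$ on its support.

Since $B$ is strictly increasing in $\rho$, this excludes finitely many radii for a given MDP and $k$.

**Theorem 3.6.** Let $b\ge b_0$ and assume Condition 3.4. The following hold almost surely.

(a) If Condition 3.5 holds and $\alpha_n=\log^2(n+1)/(n+1)$, then $\lambda_n$ converges and
$$\|Q_n-Q^\star\|=O(n^{-1/2}\log^{5/2}n).$$

(b) At every radius, $\alpha_n=n^{-3/4}$ gives $\|Q_n-Q^\star\|=O(n^{-1/4}\log^2n)$.

The implied constants depend on the instance and on the sample path.

Finally, a *one-table rule* adds $\alpha_nh(Q,s,a,s')$ to the visited entry of $Q$. The function $h$ is continuous in $Q$ and may depend on $k,\rho,\gamma$ and $r$, but not on $P$. Safeguards are allowed if they are inactive on each compact subset of $(0,H)^{S\times A}$ once $\alpha_n$ is small. For $k\ge1$, Algorithm 1 is a rule of this kind with two tables.

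**Theorem 3.7.** For any $k,\rho,\gamma$ as above, no one-table rule converges almost surely to $Q^\star$ for all MDPs, initializations and step sizes satisfying (1). Three states and one action suffice for failure.

Appendix A proves the two lemmas. Appendix B shows that the error contracts at every scale, and Appendix C deduces Theorems 3.3 and 3.6. Appendix D proves Theorem 3.7.

## 4 Conclusion

One extra number per state-action pair gives Cressie–Read robust $Q$-learning the convergence guarantee of ordinary $Q$-learning. Our results are theoretical and do not cover orders $k\le0$. We also leave open whether the gain $b$ must grow with the horizon.

# Appendix

## A Properties of the Dual Function

**Proof of Lemma 3.1.** (a) Every feasible $W$ has $\mathbb E\psi(W)\le0$, and $\lambda\ell(Y/\lambda)\le WY+\lambda\psi(W)$. Take expectations and minimize over $W$.

(b) Let $W=w(Y/\lambda)$ and $\bar w=\mathbb EW$. Jensen's inequality gives $\psi(\bar w)\le\mathbb E\psi(W)=m_Y(\lambda)\le0$, so $\bar w\ge1/C_0$. Expanding $f$ gives

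$$\mathbb E\psi(W)=\bar w^k\big(\mathbb Ef(W/\bar w)-\rho\big)+\beta f(\bar w).$$

Since $\beta f\ge0$, the density $W/\bar w$ is feasible. Therefore $F_Y(\lambda)-\lambda m_Y(\lambda)=\mathbb E[WY]\ge\bar wR(Y)$.

(c) By (b) and (3), $m_Y(\lambda)\le0$ forces $R(Y)/C_0\le2C_0\lambda$. So $m_Y>0$ for small $\lambda$, while $m_Y<0$ for large $\lambda$. As a map into $(-\infty,\infty]$, $m_Y$ is continuous, so it has a zero. That zero maximizes $F_Y$, and (b) applies there. ∎

**Proof of Lemma 3.2.** We compare the values $y,y'$ of $Y,Y'$ at one state. If $|y'|\ge D\lambda'/(\lambda'-\lambda)$, then $y$ has the sign of $y'$, and $|y|\ge|y'|-D\ge|y'|\lambda/\lambda'$. Hence $j(y'/\lambda')\le j(y/\lambda)$.

Otherwise $|y'/\lambda'|\le D/(\lambda'-\lambda)\le1/C_0$. Then (3) gives $j(y'/\lambda')\le j(0)+C_0D^2/(\lambda'-\lambda)^2$, and $j(0)\le j(y/\lambda)$. ∎

## B Single Timescale Convergence

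We follow the shrinking-box scheme of Tsitsiklis (1994). Fix a pair $(s,a)$ and an error level $d\in(0,2H]$. The constants $c,c',C>0$ may depend on the MDP, $k,\rho,b$ and the initial tables, **but not on $d$**. They may change from line to line. We write $\lambda$ for $\lambda_n(s,a)$.

The scale is bounded. Indeed $|\delta|\le H$, so by (3) the scale does not increase when $\lambda\ge C_0H$. Otherwise its next value is at most $C_0H(1+bC_0)$. The clipping in step 2 and (3) therefore give

$$\lambda\le C,\qquad |j(z)|+|\ell(z)|\le C\alpha_n^{-1/2}. \tag{4}$$

### B.1 An Attracting Interval and a Potential

Let $Y^\circ=Y^\star+\kappa d$ and $\Phi=F_{Y^\circ}$. By (2) and Lemma 3.1, $\Phi$ has a maximizer $\lambda^\circ$ with $3\sigma d\le\Phi(\lambda^\circ)\le\kappa d$. Define

$$G=\{\Phi\ge\sigma d\}=[g_-,g_+],\qquad J=[g_--2Md,\ g_++2Md]\cap(0,\infty).$$

From $\ell\le C_0$ we get $g_-\ge\sigma d/C_0$. From $\ell(z)\le\ell(0)+Bz$ we get $g_+\le C$. For positive $x\notin(g_-,g_+)$, put

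$$\Gamma(x)=\frac{\Phi(\lambda^\circ)-\Phi(x)}{2|x-\lambda^\circ|}.$$

By concavity, $\Gamma$ is nondecreasing as $x$ moves away from $G$. Hence $\Gamma\ge\sigma d/g_+$.

**Lemma B.1.** If $\|Y-Y^\circ\|\le2d$, then

$$m_Y(x+Md)\le-\Gamma(x)\quad(x\ge g_+),\qquad m_Y(x-Md)\ge\Gamma(x)\quad(Md<x\le g_-).$$

*Proof.* Let $x\ge g_+$ and $t\in[\lambda^\circ,x]$. Since $M\ge2C_0$, Lemma 3.2 gives
$$m_Y(x+Md)\le\Phi'(t)+\frac{4C_0d^2}{(x+Md-t)^2}.$$
Integrating over $t$ and using $4C_0/M=\sigma$, we obtain

$$(x-\lambda^\circ)\,m_Y(x+Md)\le\Phi(x)-\Phi(\lambda^\circ)+\sigma d.$$

The first claim follows because $\Phi(\lambda^\circ)-\Phi(x)\ge2\sigma d$.

For the second, integrate $m_Y(x-Md)\ge\Phi'(t)-4C_0d^2/(t-x+Md)^2$ over $[x,\lambda^\circ]$. If $\Phi(x)=-\infty$, Lemma 3.2 gives $m_Y(x-Md)=\infty$ directly. ∎

Our potential is a truncated version of the entropic Bregman distance to $G$, as used in mirror descent (Beck & Teboulle, 2003):

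$$u(\lambda)=\min\Big\{K,\ \frac{\Pi_G(\lambda)}\lambda-1\Big\},\qquad U(\lambda)=\frac1b\int_\lambda^{\lambda^\circ}u(t)\,dt .$$

The function $U$ is nonnegative, $K/b$-Lipschitz, and nonincreasing on $(0,g_+]$. Also $|u'(t)|\le(K+1)/t$ almost everywhere.

**Lemma B.2.** Let $\lambda\in J$. Then $U(\lambda)\le\kappa d$. If in addition $Y\ge Y^\circ$ and $m_Y(\lambda)<\infty$, then:

(a) $m_Y(\lambda)\ge\sigma/(4M)$ whenever $\lambda\le\sigma d/(2C_0)$;

(b) $F_Y(\lambda)+\lambda u(\lambda)m_Y(\lambda)\ge\min\{\sigma d,\lambda\}$.

*Proof.* If $\lambda\ge g_-$ or $g_-\ge4Md$, then $|u|\le1$ between $\lambda$ and $G$, so $U\le2Md/b$. Otherwise
$$bU\le\int_0^{g_-}u=g_-\log(K+1)\le4Md\log(K+1).$$
In both cases $b\ge b_0$ gives $U\le\kappa d$.

Write $g=\Pi_G(\lambda)$ and $m=m_Y(\lambda)$. Concavity in $\lambda$ and monotonicity in $Y$ give

$$F_Y(\lambda)+(g-\lambda)m\ge F_Y(g)\ge\Phi(g)\ge\sigma d. \tag{5}$$

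In case (a) we have $F_Y(\lambda)\le\sigma d/2$ and $0<g-\lambda\le2Md$, so (5) proves (a).

Inequality (5) also proves (b), unless $g-\lambda>K\lambda$. In that case $u=K$ and $\lambda<2Md/K\le\sigma d/(2C_0)$. By (3), $F_Y(\lambda)/\lambda\ge-C_0(1+C_0+m)$. So (a) yields

$$\frac{F_Y(\lambda)}\lambda+Km\ge\frac{(K-C_0)\sigma}{4M}-C_0(1+C_0)\ge1.\qquad∎$$

### B.2 Controlling the Noise

The normalized error $z$ can approach $\underline z$ when $\lambda$ is small. We show that the resulting large increments can be replaced by bounded ones.

Since $\Phi(g_-)>0$ and $\ell\le C_0$, we have

$$\min Y^\circ\ge z_1g_-,\qquad z_1:=\ell^{-1}(-2C_0/p_{\min})\in(\underline z,0). \tag{6}$$

Choose $\nu\in(0,K]$ such that $(1+2\nu)z_1>\underline z$ and $\ell+\nu j\to\infty$ as $z\downarrow\underline z$. For $k\ge1$ take $\nu=K$. For $k<1$ any small $\nu$ works, because $j/|\ell|\to\infty$. The function

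$$\chi=\min\{j,\ -\ell,\ \ell+\nu j_+-Kj_-\}$$

tends to $\infty$ at $\underline z$ and is bounded below by some $-C_1\le0$. Let $L=(1+C_1)/p_{\min}$, and choose $z_0\in(\underline z,(1+2\nu)z_1]$ with $\chi\ge L$ on $(\underline z,z_0]$. None of these choices depends on $d$.

At a visit to $(s,a)$ at time $n$, let $Y=r(s,a)+\gamma\max_{a'}Q_n(\cdot,a')-Q_n(s,a)$. Call the visit *wild* if $\min Y<z_0\lambda$, and *tame* otherwise. This distinction is $\mathcal F_n$-measurable. With $z$ from step 2, define

$$(\xi^0,\xi^+,\xi^-)=\begin{cases}\big(j(z),\ -\lambda\ell(z),\ \lambda\ell(z)+\lambda u(\lambda)j(z)\big)&\text{at a tame visit},\\ \min\{\chi(z),L\}\cdot(1,\lambda,\lambda)&\text{at a wild visit}.\end{cases}$$

All three variables are bounded by $C$. Suppose $\alpha_n$ is small enough that $\tau(\alpha_n)\le z_0$. Then step 2 does not clip at a tame visit. At a wild visit, $z\le z_0$ with probability at least $p_{\min}$, so

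$$m_Y(\lambda)\ge\mathbb E_n\xi^0\ge p_{\min}L-C_1=1,\qquad \mathbb E_n\xi^\pm\ge\lambda. \tag{7}$$

Call an interval of times $I$ *$(d,e)$-quiet* if the following hold:

- $\|Q_n-Q^\star\|\le d$ and $\alpha_n\le e^2$ for all $n\in I$, and $\sum_{n\in I}\alpha_n^2\le e$.
- For every pair, each of its three variables $\xi$, and every subinterval $I'\subseteq I$,
$$\Big|\sum_{n\in I'}\alpha_n(s,a)(\xi_n-\mathbb E_n\xi_n)\Big|\le e.$$

On a quiet interval the analysis is deterministic, and it rests on one elementary fact.

**Lemma B.3.** Let $v,a_t,e'\ge0$, and suppose every sum of consecutive terms of $(\varepsilon_t)$ is at most $e'$. Suppose $X_{t+1}\le X_t-va_t+\varepsilon_t$ when $X_t\ge\theta$, and $X_{t+1}\le\theta+e'$ when $X_t<\theta$. Then

$$X_t\le\max\Big\{\theta+2e',\ X_{t_0}+e'-v\sum_{t_0\le i<t}a_i\Big\}.$$

*Proof.* If $X_i\ge\theta$ for all $t_0\le i<t$, sum the first inequality. Otherwise sum it starting just after the last $i<t$ with $X_i<\theta$. ∎

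### B.3 Contraction Criterion

The *elapsed time* over an interval is the sum of $\alpha_n(s,a)$ over that interval.

**Proposition B.4.** There are $c,T>0$, independent of $d$, with the following property. Let $I$ be $(d,e)$-quiet with $e\le cd$ and first element $n_0$. Put $\Lambda=1+|\log d|+|\log\lambda_{n_0}(s,a)|$. Then

$$\lambda_n(s,a)\in J\qquad\text{and}\qquad|Q_n(s,a)-Q^\star(s,a)|\le(1-\kappa)d$$

for every $n\in I$ such that the elapsed time over $[n_0,n)$ is at least $T\Lambda/d$. Under Condition 3.5, elapsed time $T\Lambda$ suffices.

*Proof.* We take the constant in $e\le cd$ small enough for each requirement below. Since $d\le2H$, this also makes $e$ small. At a visit, write $\alpha=\alpha_n$ and $\omega=b\alpha j(z)$. By (4), $|\omega|\le Ce\le1/2$, and each table entry moves by at most $Ce$. Also $\|Y-Y^\circ\|\le(1+\gamma+\kappa)d\le2d$. Since $j(z)\ge\xi^0$, every visit satisfies

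$$\log\lambda^{\rm new}\ge\log\lambda+b\alpha\xi^0-C\alpha^2. \tag{8}$$

Lemma B.3 is always applied with $e'=Ce$.

**Step 1: the scale enters $J$.** Put $y_\pm=g_\pm\pm Md$.

First let $X=\log(\lambda/y_+)$. If $X\ge0$, Lemma B.1 gives $m_Y(\lambda)\le-\Gamma(x)$ with $x=\lambda-Md$. By (7) the visit is tame, and the floor in step 4 is inactive because $\alpha\le Md/2$. Hence $X^{\rm new}\le X+b\alpha\xi^0$, with $\mathbb E_n\xi^0\le-\Gamma(x)$.

Next let $X=\log(y_-/\lambda)$, which we need only when $y_->Md$. If $X\ge0$, Lemma B.1 and (7) give $\mathbb E_n\xi^0\ge\min\{1,\Gamma(x)\}$ with $x=\lambda+Md$, and (8) applies.

In both cases $X$ has downward drift at least $b\min\{1,\Gamma(x)\}$ while $X\ge0$, and always $X^{\rm new}\le X_++Ce$. Initially $X\le C\Lambda$. Because $y_\pm\le C$, the scale lies in $J$ once both versions of $X$ are at most $c'd$. Since $\Gamma\ge\sigma d/C$, Lemma B.3 shows that this holds from elapsed time $T_1=C\Lambda/d$ onward.

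**Step 2: under Condition 3.5 one can take $T_1=C\Lambda$.** We may assume that $d$ is small, since otherwise Step 1 already gives this.

Suppose first that $Y^\star\ge0$, and let $p=P_{s,a}(Y^\star=0)$. By (2), this event is the set of minimizers of $V^\star$ on the support. Letting $\lambda\downarrow0$ in $F_{Y^\star}(\lambda)/\lambda\le0$ gives $pB\ge1$, so $pB>1$ by Condition 3.5. Use $\ell(z)\le\ell(0)+Bz$ on the event and $\ell\le\beta/k$ off it. This gives

$$\Phi(\lambda)\le-\frac\beta k(pB-1)\lambda+B\kappa d.$$

Thus $g_+\le Cd$ and $\Gamma\ge c$, which proves the claim in this case.

Suppose instead that $Y^\star$ takes a negative value. For small $d$, $Y^\circ$ takes a value $y\le-c$, so (6) gives $y_\pm\ge c'$. The second derivative of $\lambda\mapsto\lambda\ell(y/\lambda)$ is $-|z|^3w(z)^{2-k}/|y|$, where $z=y/\lambda$. The function $|z|^3w(z)^{2-k}$ is positive and continuous on $(\underline z,0)$ and tends to $\infty$ at $\underline z$. So $\Phi$ is strongly concave on the part of $(0,C]$ where it is finite, uniformly in $d$:

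$$\Phi(\lambda^\circ)-\Phi(x)\ge c(x-\lambda^\circ)^2. \tag{9}$$

In Step 1 we therefore have $\Gamma(x)\ge c|\lambda-y_\pm|\ge c'\min\{1,X\}$. Apply Lemma B.3 successively with $\theta=1,\frac12,\frac14,\dots$ and $v=c\theta$, each time until the bound $X\le2\theta$ is reached. The first stage takes elapsed time $C\Lambda$, and each later one takes $C$. Only $O(1+|\log d|)$ stages are needed.

**Step 3: drift of the error.** From now on $\lambda\in J$. Let $\Delta=Q_n(s,a)-Q^\star(s,a)$, and set

$$\Psi^+=\Delta,\qquad\Psi^-=-\Delta+U(\lambda),\qquad\theta=(\gamma+2\kappa)d,\qquad c_1=\min\Big\{\frac\sigma{2C_0},\frac\kappa{|z_0|}\Big\}.$$

We claim that, for either sign, a visit with $\Psi^\pm\ge\theta$ satisfies

$$\Psi^{\pm,\rm new}\le\Psi^\pm-\alpha\xi^\pm+C\alpha^2,\qquad\mathbb E_n\xi^\pm\ge\min\{\sigma d,\lambda\}, \tag{10}$$

$$\mathbb E_n\xi^0\ge\sigma/(4M)\quad\text{if }\lambda\le c_1d. \tag{11}$$

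*Case $\Psi^+\ge\theta$.* Here $Y\le Y^\star-2\kappa d$, so $\min Y\le R(Y)\le-2\kappa d$. The projection at $0$ is inactive, and the projection at $H$ only lowers $\Psi^+$. Thus (10) follows from Lemma 3.1(a) at tame visits and from (7) at wild ones. If $\lambda\le c_1d$, the visit is wild, which gives (11).

*Case $\Psi^-\ge\theta$.* Since $U\le\kappa d$, we have $-\Delta\ge(\gamma+\kappa)d$, and hence $Y\ge Y^\circ$. Lemma B.2 and (7) give both bounds on conditional means.

For the pathwise bound, note that the projection at $H$ is inactive. The projection at $0$ only lowers $\Psi^-$, and so does the floor, because $\alpha\le g_-$. Therefore

$$\Psi^{-,\rm new}-\Psi^-\le-\alpha\lambda\ell(z)-\frac1b\int_\lambda^{\lambda(1+\omega)}u(t)\,dt.$$

At a tame visit $|\omega|\le C\alpha$. The bound on $u'$ then shows that the right side is at most $-\alpha\xi^-+C\alpha^2$.

At a wild visit, (6) gives $z_1g_-\le\min Y<(1+2\nu)z_1\lambda$, so $g_->(1+2\nu)\lambda$. Since $|\omega|\le\nu/(1+\nu)$ for small $e$, we have $\nu\le u\le K$ on the range of integration. The right side is then at most $-\alpha\lambda(\ell+\nu j_+-Kj_-)(z)\le-\alpha\xi^-$. This proves the claim.

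**Step 4: contraction.** Fix a sign, and start at the first moment when the elapsed time reaches $T_1$. By (8), at that moment $\log(c_1d/\lambda)\le C(\Lambda+T_1)$.

As long as $\Psi^\pm\ge\theta$, (8) and (11) let us apply Lemma B.3 to $\log(c_1d/\lambda)$ at level $0$. After further elapsed time $C(\Lambda+T_1)$, this gives $\lambda\ge c_1d/2$. From then on, (10) makes $\Psi^\pm$ fall at rate $c_1d/2$, up to a total error $Ce$. Since $\Psi^\pm\le2d$, it drops below $\theta$ within further elapsed time $C$.

One step raises $\Psi^\pm$ by at most $Ce$. So once it is below $\theta$, (10) and Lemma B.3 with $v=0$ give, for the rest of $I$,
$$\Psi^\pm\le\theta+Ce\le(\gamma+3\kappa)d=(1-\kappa)d.$$
Finally $|\Delta|\le\max\{\Psi^+,\Psi^-\}$, because $U\ge0$. ∎

## C Convergence of the Algorithm

**Proof of Theorem 3.3.** For each rational $d\in(0,2H]$, the martingales $\sum_n\alpha_n(s,a)(\xi_n-\mathbb E_n\xi_n)$ have total conditional variance at most $C\sum_n\alpha_n^2$. Hence they all converge almost surely on (1).

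Fix such a path, and suppose $D=\limsup_n\|Q_n-Q^\star\|>0$. Choose a rational $d$ with $D<d<D/(1-\kappa)$. For large $n_0$, the interval $[n_0,\infty)$ is $(d,cd)$-quiet. Every pair has infinite elapsed time on it. Proposition B.4 then gives $D\le(1-\kappa)d<D$, a contradiction. ∎

**Proof of Theorem 3.6.** Let $I_n$ be the set of integers in $[n/(1+\kappa),n]$. Put $e_x=C_2x^{-1/2}\log^{5/2}x$ in case (a), with $C_2$ large, and $e_x=x^{-1/4}\log^2x$ in case (b). Restrict $d$ to the grid $\{H(1-\kappa)^i:i\ge0\}$.

The sum $\sum_{I_n}\alpha_i^2$ is $O(n^{-1}\log^4n)$ in case (a) and $O(n^{-1/2})$ in case (b). Apply Azuma's inequality with a union bound over the $O(n^2)$ subintervals of $I_n$ and the $O(\log n)$ grid values $d\ge1/n$. By Borel–Cantelli, almost surely for all large $n$ and all such $d$, the interval $I_n$ is $(d,e_n)$-quiet provided the error on it is at most $d$.

The floor in step 4 keeps $\lambda\ge c/n$ up to time $n$, so $\Lambda=O(\log n)$. Condition 3.4 supplies enough elapsed time for Proposition B.4:

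- In case (a), each pair has elapsed time at least of order $\log^2n$ on $I_n$, while $T\Lambda=O(\log n)$.
- In case (b), it is at least of order $n^{1/4}$, while $T\Lambda/d=O(n^{1/4}/\log n)$ when $e_n\le cd$.

Let $\mathcal E(x)=\sup_{n\ge x}\|Q_n-Q^\star\|$. Apply the proposition to each $I_n$ with $n\ge(1+\kappa)x$. For all large $x$ and every grid value $d$, we obtain

$$\mathcal E(x)\le d\ \text{ and }\ e_x\le cd\quad\Longrightarrow\quad\mathcal E((1+\kappa)x)\le(1-\kappa)d.$$

Take $x_0$ large, $x_i=(1+\kappa)^ix_0$ and $d_0=H$. Set $d_{i+1}=(1-\kappa)d_i$ if $e_{x_i}\le cd_i$, and $d_{i+1}=d_i$ otherwise. By induction, $\mathcal E(x_i)\le d_i$.

We have $e_{x_{i+1}}\ge(1-\kappa)e_{x_i}$. So the ratio $d_i/e_{x_i}$ does not increase in the first case, and its next value is at most $1/(c(1-\kappa))$ in the second. The ratio is therefore bounded, which gives $\mathcal E(x)=O(e_x)$.

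It remains to show that $\lambda_n$ converges in case (a). For each small rational $d$, a tail $[n_0,\infty)$ is $(d,cd)$-quiet, so $\lambda_n(s,a)$ eventually stays in $J$. The length of $J$ is $O(d)$ in the first case of Step 2, and $O(\sqrt d)$ in the second case by (9). Hence $\lambda_n(s,a)$ is a Cauchy sequence. ∎

## D Necessity of a Second Table

**Proof of Theorem 3.7.** Choose $\lambda_0>0$ so small that
$$t\ell(0)+(1-t)\ell\big(1/(2\lambda_0)\big)>0\qquad\text{for all }t\in[0,1/(2B)].$$
This is possible because the left side tends uniformly to $\beta(1-tB)/k$ as $\lambda_0\downarrow0$. Then choose $q\in(0,1/2]$ with $-q/\lambda_0>\underline z$.

Take three states, one action and rewards $r=(0,q,1)$. Let every state have the same next-state law $\mu$, with full support. Put $Y=r-q$ and $\bar Q=r+\gamma Hq\in(0,H)^3$. By (2), $Q^\star=\bar Q$ exactly when $R_\mu(Y)=0$.

*There are three laws with $Q^\star=\bar Q$.* Since $Y$ takes a negative value, $F_Y$ tends to $-\infty$ at both ends of $(0,\infty)$. Its maximum $N(\mu)$ is therefore attained at a zero of $m_Y$. By Lemma 3.1(a) and (b), $N(\mu)=0$ if and only if $R_\mu(Y)=0$. The function $N$ is finite and convex, hence continuous, on the open simplex.

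Fix $\mu_2=t\in(0,1/(2B))$. When $\mu_3$ is small, $N\le\mathbb EY<0$. When $\mu_1$ is small, $N\ge F_Y(\lambda_0)>0$. So some law with $\mu_2=t$ has $N=0$. Take three such laws, with distinct values of $t$.

*These laws are linearly independent.* Otherwise they are collinear. Let $\lambda$ maximize $F_Y$ for the middle one. The value $F_Y(\lambda)$ is linear in $\mu$, vanishes at the middle law, and is nonpositive at the other two. Hence it vanishes at all three, so $\lambda$ is a maximizer and $m_Y(\lambda)=0$ for all three.

With $z_i=Y_i/\lambda$, each law is then orthogonal to both $(\ell(z_i))_i$ and $(z_iw(z_i))_i$. The first vector has a nonzero middle entry. The second is nonzero and has middle entry zero. So the two vectors are independent, and at most one probability vector is orthogonal to both. This is a contradiction.

*The rule gets stuck.* Suppose a one-table rule always converges. Run it with $\alpha_n=1/n$ under one of the three laws. Since $Q_n\to\bar Q$, the safeguards are eventually inactive, and
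$$\sum_nn^{-1}\mathbf 1\{s_n=i\}\,h(Q_n,i,s_{n+1})$$
converges for each state $i$. Kronecker's lemma, the continuity of $h$ and the strong law give $\sum_{i'}\mu_{i'}h(\bar Q,i,i')=0$.

This holds for three linearly independent laws, so $h(\bar Q,i,i')=0$ for all $i,i'$. Now take a law with $R_\mu(Y)\ne0$, start at $\bar Q$, and use $\alpha_n=1/(n+n_0)$ with $n_0$ large. The table never moves, although $Q^\star\ne\bar Q$. ∎
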